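# Near-Optimal Label Complexity of Active Multi-distribution Learning in Terms of the Star Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-distribution learning, one classifier must have small error on each of $k$ distributions. Zhang and Zhou (2025) showed that an active learner can reach excess error $\varepsilon$ with $\widetilde O\big(\theta_{\max}(d+k)(1+\nu^2/\varepsilon^2)+k\nu/\varepsilon^2\big)$ labels. Here $d$ is the VC dimension, $\nu$ is the optimal error, and the disagreement coefficient $\theta_{\max}$ can be as large as the star number $\mathfrak s$.

We show that the star number need not multiply $d$ or $\nu^2/\varepsilon^2$. Under mild conditions on the parameters, the minimax label complexity is
$$\widetilde\Theta\Big(\min\Big\{\mathfrak s,\frac{d+k}{\varepsilon}\Big\}+\frac{d\nu^2}{\varepsilon^2}+k\kappa\Big).$$
The cost per distribution, $\kappa$, has three phases. It is $0$ when $\nu$ is below about $\varepsilon/\mathfrak s$, it is $\min\{\mathfrak s\nu,1\}/\varepsilon$ from there up to $\nu=\varepsilon$, and it is $\nu/\varepsilon^2$ beyond. We locate the first transition up to a logarithmic factor, and the second up to any fixed factor larger than one. Our learners return improper randomized classifiers, and our lower bounds cover all such learners.

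## 1 Introduction

Multi-distribution learning (MDL) asks for a classifier whose largest error over distributions $D_1,\dots,D_k$ is at most $\nu+\varepsilon$, where $\nu$ is the best value attained in a class $\mathcal H$ (Blum et al., 2017; Haghtalab et al., 2022). It models situations in which one predictor serves several populations. When labels are expensive, the learner can save labels by choosing which examples to have labeled. The number it needs is its *label complexity*.

For one distribution, these savings are governed by the star number $\mathfrak s$ of $\mathcal H$ (Hanneke and Yang, 2015). Hanneke (2025) showed that $\mathfrak s$ can be confined to a lower-order term. For MDL, the best bounds we know of are those of Zhang and Zhou (2025). In their main bounds, a disagreement coefficient $\theta_{\max}\le\mathfrak s$ multiplies both $d+k$ and $\nu^2/\varepsilon^2$. They obtain $\widetilde O(\mathfrak s)$ when the noise is much smaller than $\varepsilon$. Table 1 collects these results.

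| Setting | Label complexity |
|---|---|
| $k=1$ | $\widetilde O(d\nu^2/\varepsilon^2+d\min\{\mathfrak s,1/\varepsilon\})$ |
| MDL, $\varepsilon\ge100(d+k)\nu$ | $\widetilde O(\mathfrak s)$ |
| MDL, $\varepsilon\ge100\nu$ | $\widetilde O(\theta_{\max}(d+k))$ |
| MDL, $\varepsilon<100\nu$ | $\widetilde O(\theta_{\max}(d+k)\nu^2/\varepsilon^2+k\nu/\varepsilon^2)$ |

*Table 1: Earlier upper bounds.*

Zhang and Zhou also show that proper learners need $\Omega(k\nu/\varepsilon^2)$ labels when $\nu\ge8\varepsilon$, and conjecture the same for improper learners. This term is absent when $\varepsilon\ge100\nu$, so they observe that a phase transition lies in between. Two questions remain:

> *Can the star number enter the label complexity of active MDL additively? At each noise level, how many labels does one more distribution cost?*

### 1.1 Our Contributions

1. For every class and noise level, $\widetilde O\big(\min\{\mathfrak s,d/\varepsilon\}+d\nu^2/\varepsilon^2+k(\nu+\varepsilon)/\varepsilon^2\big)$ labels suffice (Section 4). The learner need not know $\nu$. The same result improves the distribution-dependent bound of Zhang and Zhou (Section 7).
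2. If $\nu\le(1-c)\varepsilon$ for a constant $c>0$, then $\widetilde O(\mathfrak s+k\mathfrak s\nu/\varepsilon)$ labels suffice (Section 5). In terms of $\mathfrak s$, the earlier bound was $\widetilde O(\mathfrak s(d+k))$ and required $\nu\le\varepsilon/100$.
3. We prove matching lower bounds for all learners (Section 6). One shows that the term $k\mathfrak s\nu/\varepsilon$ is necessary. Another proves the conjectured $\Omega(k\nu/\varepsilon^2)$ bound as soon as $\varepsilon\le(1-c)\nu$, for $d$ and $k$ above a constant. The phase transition is therefore at $\nu=\varepsilon$.

Table 2 gives the resulting rates.

| Noise level | Minimax label complexity |
|---|---|
| $\nu\lesssim\varepsilon/\mathfrak s$ | $\widetilde\Theta(\mathfrak s)$ |
| $\varepsilon/\mathfrak s\lesssim\nu\le(1-c)\varepsilon$ | $\widetilde\Theta(\mathfrak s+k\min\{\mathfrak s\nu,1\}/\varepsilon)$ |
| $\varepsilon\le(1-c)\nu$ | $\widetilde\Theta(\mathfrak s+d\nu^2/\varepsilon^2+k\nu/\varepsilon^2)$ |

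*Table 2: Our results when $\mathfrak s\le(d+k)/\varepsilon$. Theorem 10 has the precise conditions.*

## 2 Related Work

**Multi-Distribution Learning.** The passive sample complexity is $\widetilde O((d+k)/\varepsilon)$ in the realizable case (Blum et al., 2017) and $\widetilde O((d+k)/\varepsilon^2)$ in general (Zhang et al., 2024; see also Haghtalab et al., 2022, and Peng, 2024). Hanashiro et al. (2026) show that a $k/\varepsilon^2$ cost can persist in passive learning under bounded label noise. Rittler and Chaudhuri (2023) began the study of agnostic active MDL, and Zhang and Zhou (2025) is the work closest to ours. Our Algorithm 2 is a variant of their robust voting procedure for learning classifiers that may abstain.

**Active Learning.** Disagreement-based methods query where the surviving hypotheses disagree, which is the source of the factor $\theta_{\max}$ (Hanneke, 2014). Hanneke (2025) removed this factor from the leading term for one distribution, using an improper learner. Our Algorithm 1 instead selects queries by information gain, an old idea (MacKay, 1992; Freund et al., 1997).

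We borrow two further tools. Bounding Bayesian error by information, then passing to the worst case by minimax duality, comes from bandit theory (Russo and Van Roy, 2016; Bubeck et al., 2015). Lemma 14 is, up to logarithms, an entropy bound of Brakensiek and Guruswami (2025, Section 4.3), who proved it for code sparsification using the method of Gilmer (2022). We include a short proof. What we add is the phased scheme of Section 4, which makes this bound usable under heavy noise and on $k$ distributions at once.

## 3 Problem Definition and Notations

Let $\mathcal H$ be a class of functions $\mathcal X\to\{-1,+1\}$ with VC dimension $d\ge1$. A randomized classifier is described by its mean prediction $f:\mathcal X\to[-1,1]$. Its loss is $\ell(f,(x,y))=(1-yf(x))/2$. Write
$$L_i(f)=\mathbb E_{D_i}\ell(f,(x,y)),\qquad L(f)=\max_{i\in[k]}L_i(f).$$
Let $h^*$ minimize $L$ over $\mathcal H$.

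We use the access model of Zhang and Zhou. Unlabeled examples from each $D_i$ are free. A *query* $(x,i)$ returns an independent label from $D_i(\cdot\mid x)$. The learner is given $\nu\ge L(h^*)$ and must return $\hat f$ with $L(\hat f)\le\nu+\varepsilon$, with probability at least $1-\delta$. Their setting is the case $\nu=L(h^*)$. We take $\nu\in[0,1]$ and $\varepsilon,\delta\in(0,1)$, and put $\bar\nu=\nu+\varepsilon$.

For $V\subseteq\mathcal H$, let $\mathrm{DIS}(V)$ be the set of points on which two members of $V$ disagree. The *star number* $\mathfrak s$ is the largest $n$ for which there are points $x_1,\dots,x_n$ and $h_0,\dots,h_n\in\mathcal H$ with $h_j(x_l)\ne h_0(x_l)$ exactly when $j=l$. It may be infinite, and $d\le\mathfrak s$. Let $\mathrm B_i(r)$ be the set of hypotheses that differ from $h^*$ on $D_i$-mass at most $r$, and define
$$\theta_{\max}(r_0)=\max_i\sup_{r\ge r_0}\frac{D_i(\mathrm{DIS}(\mathrm B_i(r)))}{r}.$$

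Entropy $H$ and mutual information $I$ are in nats, and $\log$ has base 2. The tilde in $\widetilde O$ and $\widetilde\Theta$ hides factors polylogarithmic in $d,k,1/\varepsilon,1/\delta$.

An instance is *finite* if its domain and class are finite and its marginals $\mu_1,\dots,\mu_k$ are known. Only the label probabilities $\eta=(\eta_i(x))_{i,x}$ are then unknown. We write $d_0=\max\{1,\ln|\mathcal H|\}$, which replaces $d$ in the hidden logarithms. The following reduction is proved in Appendix E.

**Lemma 1.** *Let $\zeta\in(0,1)$. From unlabeled data, one can construct a finite instance whose class is a subclass $\mathcal H_0\subseteq\mathcal H$ and whose points are the cells of a finite partition of $\mathcal X$. It has $d_0\le d\cdot\mathrm{polylog}(d,k,1/\zeta,1/\delta)$, and each query to it costs at most one label. With probability at least $1-\delta$:*

1. *the mass of every union of cells, and the error of every classifier constant on cells, change by at most $\zeta$ under each distribution;*
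2. *some $h\in\mathcal H_0$ has error at most $\nu+2\zeta$ on the finite instance.*

## 4 Active MDL in Small ε Regime

Our first result holds at every noise level.

**Theorem 2.** *Let $p=\max_iD_i(\mathrm{DIS}(\mathcal H))\le1$. There is a learner such that, with probability at least $1-\delta$, its output satisfies $L(\hat f)\le\nu+\varepsilon$ and its number of queries is*
$$\widetilde O\Big(\min\Big\{\mathfrak s,\frac{dp}{\varepsilon}\Big\}+\frac{d\bar\nu^2}{\varepsilon^2}+\frac{k\bar\nu}{\varepsilon^2}\Big).$$

By Lemma 1 and minimax duality, it is enough to treat a finite instance in which $\eta$ is drawn from a known, finitely supported prior. Each $\eta$ in the support comes with a fixed optimal hypothesis $h^*$ satisfying $L(h^*)\le\nu$. The learner updates its posterior after every query. Under the current posterior, define:

- $\mathrm{maj}(x)$, the more likely value of $h^*(x)$, with ties going to $+1$;
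- $u(x)=\Pr[h^*(x)\ne\mathrm{maj}(x)]\le1/2$;
- $G(x,i)=I(h^*(x);y)$, where $y$ is the answer to a new query $(x,i)$.

A natural strategy is to query until $G$ is small almost everywhere and then predict with the posterior mean. The threshold must be about $\min\{\varepsilon^2/\bar\nu^2,\varepsilon\}$, which costs about $d_0\bar\nu^2/\varepsilon^2+d_0/\varepsilon$ queries. The difficulty is to replace $d_0/\varepsilon$ by $\mathfrak s$.

By Lemma 14, the values of $h^*$ on polynomially many points with $u\approx\tau$ have entropy $\widetilde O(\tau\mathfrak s)$. So $\widetilde O(\mathfrak s)$ queries pay for a threshold $\beta(x)$ proportional to an *earlier* value of $u(x)$. Stopping at this threshold leaves an excess error of about $\beta/2$, which is too large.

To compensate, we move each prediction slightly toward $\mathrm{maj}(x)$. Up to a negligible term, this lowers the error by a truncated version of the *current* value of $u(x)$. We use this gain as the threshold of the next phase. When each phase has twice the weight of the one before, the gains and losses telescope under every $D_i$.

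> **Algorithm 1: Active MDL with a known prior**
>
> **Input:** $\nu$, $\varepsilon$, and $p\in(0,1]$ with $\mu_i(\mathrm{DIS}(\mathcal H))\le p$ for all $i$.
>
> **Parameters:** $\gamma=\frac{\varepsilon}{16\bar\nu}$, $\ \alpha=\gamma^2$, $\ \alpha_0=\min\{\alpha,\frac\varepsilon p\}$, $\ J=\lceil\log\frac1\varepsilon\rceil$, $\ T=\lceil\frac{\ln(40k)}{\gamma\varepsilon}\rceil$, $\ m=\lceil\frac{160d_0}{\varepsilon\alpha_0}\rceil$.
>
> 1. For each $i$, prepare an unread stream of $m$ independent points from $\mu_i$. Set $\beta_0\equiv\alpha$.
> 2. For phases $j=1,\dots,J$, call a pair $(x,i)$ *informative* whenever $G(x,i)>\beta_{j-1}(x)/8$. Run the following for rounds $t=1,\dots,T$:
>    - **Explore.** Repeat while fewer than $m$ stream points have been read in total and some $i$ has $\mu_i\{x:(x,i)\text{ is informative}\}>\varepsilon$. Take the least such $i$, read the next point $x$ of its stream, and query $(x,i)$ if it is informative.
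>    - **Predict.** Set $u_{j,t}=u$, $\ \psi_{j,t}=\min\{u,\alpha\}$, and $f_{j,t}=(1-2u+2\psi_{j,t})\cdot\mathrm{maj}$.
>    - **Monitor.** For each $i$, draw a new point from $\mu_i$ and query it under $D_i$.
>
>    At the end of the phase, set $\beta_j=\max\{\alpha_0,\frac1T\sum_t\psi_{j,t}\}$.
> 3. Return $\hat f=\frac1T\sum_{j,t}\pi_jf_{j,t}$, where $\pi_j=2^{j-1}/(2^J-1)$.

The Monitor step ties the posterior's error estimates to the true errors. It is the only step whose cost is polynomial in $k$.

**Lemma 3.** *With probability at least $0.9$ over the prior and the run, Algorithm 1 returns $\hat f$ with $L(\hat f)\le\nu+9\varepsilon$.*

**Lemma 4.** *For every prior, the expected number of queries of Algorithm 1 is*
$$\widetilde O\Big(\min\Big\{\mathfrak s,\frac{d_0p}{\varepsilon}\Big\}+\frac{d_0\bar\nu^2}{\varepsilon^2}+\frac{k\bar\nu}{\varepsilon^2}\Big).\tag{1}$$

Duality then removes the prior.

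**Proposition 5.** *For finite instances, there is a learner with a fixed budget of order (1) that, for every $\eta$ with $L(h^*)\le\nu$, achieves $L(\hat f)\le\nu+\varepsilon$ with probability at least $1-\delta$.*

The proofs for this section are in Appendix A.

## 5 Large ε Regime

When $\varepsilon>\nu$, the learner can tolerate error $2\nu$. It can then ignore the labels in any region where it knows $h^*$, since that region contributes at most $\nu$ to each error. Algorithm 2 determines $h^*$ outside a set of mass $O(\mathfrak s\nu)$, using $\widetilde O(\mathfrak s)$ labels.

> **Algorithm 2: Shrinking the disagreement region of a finite instance**
>
> **Input:** $\nu'>0$ with $L(h^*)\le\nu'$, and $\delta$.
>
> **Parameters:** $p=64\mathfrak s\nu'$, $\ R=\lceil\log(1+k/p)\rceil$, $\ N=\lceil32\ln(2R/\delta)\rceil$.
>
> Start with $V=\mathcal H$. Repeat the following at most $R$ times, then return $V$.
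> 1. Let $K=\{i:\mu_i(\mathrm{DIS}(V))>p\}$. Stop if $K$ is empty.
> 2. Let $P$ be the distribution on $\mathrm{DIS}(V)\times K$ with $P(x,i)\propto\mu_i(x)$. Draw and query $N$ independent batches of $8\mathfrak s$ pairs from $P$.
> 3. Keep the $h\in V$ that are mistake-free on at least $3N/4$ batches.

We then apply Proposition 5 inside $\mathrm{DIS}(V)$. This scales the monitoring cost by the mass of that region.

**Theorem 6.** *Fix $c\in(0,1/2]$ and suppose $\nu\le(1-c)\varepsilon$. There is a learner such that, with probability at least $1-\delta$, its output satisfies $L(\hat f)\le\nu+\varepsilon$ and its number of queries is*
$$\widetilde O\Big(\min\Big\{\mathfrak s,\frac{d+k}{\varepsilon}\Big\}+\frac{k\min\{\mathfrak s\nu,1\}}{\varepsilon}\Big).$$
*If $\varepsilon\ge100\mathfrak s\nu$, the second term can be dropped. The hidden dependence on $c$ is $c^{-2}\mathrm{polylog}(1/c)$.*

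The proof is in Appendix B.

## 6 Lower Bounds

In this section, the learner knows the marginals and may return any randomized classifier. We say that it *needs* $Q$ labels if no smaller budget gives success probability $0.9$ on every instance with $L(h^*)\le\nu$. We assume throughout that $\varepsilon\le1/20$, $\nu\le1/8$, $k\ge2$ and $\mathfrak s<\infty$. The proofs are in Appendix C.

### 6.1 Lower Bound in the Large ε Regime

**Theorem 7.** *Let $\lambda=\ln(2k\mathfrak s)$ and suppose $100\lambda\varepsilon/\mathfrak s\le\nu\le\varepsilon$. There is a class with star number at most $\mathfrak s$ and VC dimension at most $\log(k/\varepsilon)$ for which every learner needs $\Omega\big(\frac k\varepsilon\min\{\mathfrak s\nu/\lambda,1\}\big)$ labels.*

The learner must find one positive block among many. Ordinarily the blocks would form a large star. We give each hypothesis a sparse random set of extra positive points. This destroys all large stars and adds at most $\nu$ to its error.

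### 6.2 Lower Bound in the Small ε Regime

**Theorem 8.** *Let $c\in(0,1/2]$, $\varepsilon\le(1-c)\nu$ and $k\ge8/c^2$. For every class of VC dimension at least $9/c^2$, every learner needs $k\nu/(17\varepsilon^2)$ labels.*

As in the proper lower bound of Zhang and Zhou, one hidden distribution has extra noise at a point where the relevant hypotheses agree. We take these hypotheses to be rows of a Hadamard matrix. No classifier correlates with many rows, so an improper compromise does not help.

### 6.3 The Minimax Label Complexity

The remaining terms come from standard constructions (Beygelzimer et al., 2009; Hanneke and Yang, 2015; Zhang and Zhou, 2025). We reprove them in our model.

**Proposition 9.** *For $\mathfrak s\ge d\ge2$, there is a class with VC dimension at most $d$ and star number at most $\mathfrak s$ for which every learner needs $\Omega(\min\{\mathfrak s,(d+k)/\varepsilon\}+d\nu^2/\varepsilon^2)$ labels.*

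Let $\Lambda$ be the largest number of labels needed over all classes with VC dimension at most $d$ and star number at most $\mathfrak s$.

**Theorem 10.** *Fix $c\in(0,1/2]$. Suppose $k\ge8/c^2$ and $\mathfrak s\ge d\ge\max\{9/c^2,\log(k/\varepsilon)\}$. Then*
$$\Lambda=\widetilde\Theta\Big(\min\Big\{\mathfrak s,\frac{d+k}\varepsilon\Big\}+\frac{d\nu^2}{\varepsilon^2}+k\kappa\Big),$$
*where*
$$\kappa=\begin{cases}0&\text{if }\nu\le\varepsilon/(100\mathfrak s),\\ \min\{\mathfrak s\nu,1\}/\varepsilon&\text{if }100\varepsilon\ln(2k\mathfrak s)/\mathfrak s\le\nu\le(1-c)\varepsilon,\\ \nu/\varepsilon^2&\text{if }\varepsilon\le(1-c)\nu.\end{cases}$$

*Proof.* The upper bounds are Theorems 2 and 6, with the learner stopped when it reaches its bound. The lower bounds are Theorems 7 and 8 and Proposition 9. In the middle case, Theorem 7 is needed only if $\mathfrak s\le(d+k)/\varepsilon$, since otherwise the first term dominates $k\kappa$. Its factor $\lambda$ is then one of the hidden logarithms. ∎

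For example, let $\mathfrak s$ be polylogarithmic in $k/\varepsilon$. Then $\Lambda=\widetilde O(k)$ at $\nu=0.99\varepsilon$, while $\Lambda=\Omega(k/\varepsilon)$ at $\nu=1.01\varepsilon$.

## 7 Distribution-dependent and Adaptive Guarantees

Theorem 2 has two further consequences, proved in Appendix D. The first replaces the term $\theta_{\max}(d+k)\bar\nu^2/\varepsilon^2$ of Zhang and Zhou by $\theta_{\max}d\bar\nu/\varepsilon+d\bar\nu^2/\varepsilon^2$.

**Corollary 11.** *If $\nu=L(h^*)$ and $\varepsilon<100\nu$, then error $\nu+\varepsilon$ is achievable with probability at least $1-\delta$ using*
$$\widetilde O\Big(\min\Big\{\mathfrak s,\ \theta_{\max}(100\nu)\frac{d\bar\nu}\varepsilon\Big\}+\frac{d\bar\nu^2}{\varepsilon^2}+\frac{k\bar\nu}{\varepsilon^2}\Big)$$
*labels.*

The second addresses their question about learning without knowledge of $\nu$.

**Corollary 12.** *Theorem 2, with $p$ replaced by $1$ and $\nu=L(h^*)$, holds for a learner that is not given $\nu$.*

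## 8 Conclusion

We have determined, up to logarithmic factors, how the label complexity of active MDL depends on $d$, $\mathfrak s$, $k$, $\nu$ and $\varepsilon$. Theorem 10 excludes a logarithmic window around $\nu=\varepsilon/\mathfrak s$, an arbitrarily narrow relative window around $\nu=\varepsilon$, and very small $d$ or $k$. It is a worst case over classes, so a particular class may be easier.

Our upper bounds concern labels only. The learners are improper, come from a minimax argument, and may use a very large number of unlabeled examples. We leave open whether the same rates can be reached by efficient algorithms or with deterministic output classifiers.

## A Deferred Materials for Section 4

### A.1 Auxiliary Lemmas

The first lemma compares our prediction with that of $h^*$ at a pair that carries little information.

**Lemma 13.** *Let $\gamma\le1/16$. Let $a,b$ be $\{0,1\}$-valued random variables with $\mathbb Ea=u\le1/2$ and $I:=I(a;b)\le\gamma^2$. Let $0\le\psi\le\min\{u,\gamma\}$, and let $a'$ be a Bernoulli variable with mean $u-\psi$, independent of $b$. Then*
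$$\Pr[a'\ne b]+\psi\le(1+16\gamma)\Pr[a\ne b]+4I.$$

*Proof.* Put $v=\mathbb Eb$ and $w=\mathbb E[ab]$. Let $e=\Pr[a\ne b]=u+v-2w$ and $e_0=u+v-2uv$. Since $u\le1/2$,
$$e_0=u+v(1-2u)\ge u,\qquad e_0=u(1-v)+v(1-u)\ge v/2.$$

Any two distributions satisfy $\mathrm{KL}(P\|Q)\ge\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$. Apply this to the law of $(a,b)$ and the product of its marginals, keeping only the term $z=(1,1)$. This gives $\sqrt w\le\sqrt{uv}+\sqrt I$. Using $uv\le2e_0^2$, we obtain
$$e_0-e=2(w-uv)\le4\sqrt{uvI}+2I\le6\gamma e_0+2I.$$

By independence, $\Pr[a'\ne b]=e_0-\psi+2\psi v$. Therefore
$$\Pr[a'\ne b]+\psi\le(1+4\gamma)e_0\le\frac{1+4\gamma}{1-6\gamma}(e+2I).$$
The fraction is at most $1+16\gamma\le2$. ∎

**Lemma 14** (cf. Brakensiek and Guruswami, 2025). *Let $h$ be a random member of a class with star number at most $\mathfrak s$. Let $F$ be a set of at most $M$ points, where $M\ge1$. Suppose that $g:F\to\{-1,+1\}$ and $\tau\in(0,1/2]$ satisfy $\Pr[h(x)\ne g(x)]\le\tau$ for all $x\in F$. Then*
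$$H(h|_F)=O\big(\tau\,\mathfrak s\ln^2(2M/\tau)\big).$$

*Proof.* Let $A=\{x\in F:h(x)\ne g(x)\}$, so that $H(h|_F)=H(A)$. Let $\mathcal U$ be the family of all unions of possible values of $A$.

Suppose $\mathcal U$ shatters $\{x_1,\dots,x_r\}$. Each singleton $\{x_j\}$ is the trace of a union on this set, and hence the trace of a single value of $A$. So there are hypotheses $h_1,\dots,h_r$ with $h_j(x_l)\ne g(x_l)$ exactly when $j=l$. Taking $h_r$ as the center gives a star of size $r-1$. Thus $r\le\mathfrak s+1$, and Sauer's lemma gives
$$\ln|\mathcal U|\le S_0:=(\mathfrak s+1)\ln(M+1).$$

Let $n=\lfloor1/(2\tau)\rfloor+1$. Let $C=A_1\cup\dots\cup A_n$, where $A_1=A$ and the other sets are independent copies of $A$. By symmetry and independence,
$$n\,I(A;C)=\sum_lI(A_l;C)\le I(A_1,\dots,A_n;C)\le S_0.$$
Hence $I(A;C)\le2\tau S_0$.

Now generate $C_1,\dots,C_b$ in this way, conditionally independently given $A$, with $b=\lceil2\log(2M/\tau)\rceil$. Conditional independence gives $I(A;C_1,\dots,C_b)\le2b\tau S_0$.

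Given $C_1,\dots,C_b$, the set $A$ is determined by $E=\big(\bigcap_lC_l\big)\setminus A$. Each point lies in $E$ with probability at most $((n-1)\tau)^b\le2^{-b}$. A Bernoulli variable with mean $q$ has entropy at most $2\sqrt q$, so $H(E)\le2M2^{-b/2}\le\tau$. Altogether, $H(A)\le2b\tau S_0+\tau$. ∎

### A.2 Proof of Lemma 4

The Monitor steps use $kJT=\widetilde O(k\bar\nu/\varepsilon^2)$ queries. It remains to count the Explore queries.

**Step 1: an entropy budget.** Let $\omega$ consist of the streams and of all Monitor points, drawn in advance. It is independent of $\eta$. Let $\mathcal G_n$ be the $\sigma$-field generated by $\omega$ and the first $n$ labels. Given $\omega$, the algorithm is deterministic. So the law of $\eta$ given $\mathcal G_n$ is exactly the algorithm's posterior after $n$ queries.

For a set $E$ of points, let $H_n(E)$ be the entropy of $h^*|_E$ under this posterior. We hold it constant after the algorithm ends. It is a supermartingale with values in $[0,d_0]$. If the next query is $(x,i)$ with $x\in E$, its conditional expected decrease is $I(h^*|_E;y)\ge G(x,i)$.

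Let $\sigma$ be a stopping time and let $E$ be $\mathcal G_\sigma$-measurable. Let $N$ count the queries after time $\sigma$ that have $x\in E$ and $G(x,i)>g$. The total number of queries is bounded, so summing the expected decreases gives
$$g\,\mathbb EN\le\mathbb EH_\sigma(E).\tag{2}$$

**Step 2: splitting by threshold.** Let $U$ be the set of all stream points, so $|U|\le km$. Fix a phase $j$, and let $\sigma$ be the number of queries made before it. For $\tau\in\{\alpha,\alpha/2,\alpha/4,\dots\}$ with $\tau\ge\alpha_0$, put
$$E_\tau=\{x\in U:\tau/2<\beta_{j-1}(x)\le\tau\}.$$
These $O(\log(2/\varepsilon))$ sets partition $U$ and are $\mathcal G_\sigma$-measurable. Let $N_\tau$ count the Explore queries of phase $j$ that fall in $E_\tau$. Each has $G>\tau/16$, so (2) gives
$$\mathbb EN_\tau\le\frac{16}{\tau}\,\mathbb EH_\sigma(E_\tau)\le\frac{16d_0}{\tau}.\tag{3}$$
If $\tau\ge\alpha/2$, this is $O(d_0\bar\nu^2/\varepsilon^2)$. If $\tau\le\alpha/4$, then $\alpha_0=\varepsilon/p$, and (3) is at most $16d_0p/\varepsilon$.

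**Step 3: the star number bound.** Let $\tau\le\alpha/4$. We may assume $j\ge2$, since $E_\tau$ is empty for $j=1$. Put
$$F_t=\{x\in U:u_{j-1,t}(x)\le2\tau\}.$$
Let $\sigma_t\le\sigma$ be the number of queries made before the Predict step of round $(j-1,t)$. Then $\sigma_t$ is a stopping time and $F_t$ is $\mathcal G_{\sigma_t}$-measurable. Lemma 14, applied to the posterior at that time with $g=\mathrm{maj}$, gives
$$H_{\sigma_t}(F_t)\le2\tau S,\qquad S=O\big(\mathfrak s\ln^2(2km/\alpha_0)\big).$$

If $x\in E_\tau$, the average of $\psi_{j-1,t}(x)$ over $t$ is at most $\tau$. So $\psi_{j-1,t}(x)\le2\tau<\alpha$ for at least $T/2$ values of $t$, and $x\in F_t$ for each of them. Apply Shearer's inequality to the posterior at time $\sigma$, and then use the supermartingale property:
$$\mathbb EH_\sigma(E_\tau)\le\frac2T\sum_t\mathbb EH_\sigma(F_t)\le\frac2T\sum_t\mathbb EH_{\sigma_t}(F_t)\le4\tau S.$$
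By (3), $\mathbb EN_\tau\le64S$. Summing over $\tau$ and $j$ proves the lemma. ∎

### A.3 Proof of Lemma 3

The *view* consists of the points read or drawn so far and the labels received. It excludes unread stream points and future Monitor points.

**Step 1: exploration finishes.** By (2), with $E$ the whole domain, the expected number of Explore queries is at most $8d_0/\alpha_0$. Given the view, each read leads to a query with probability more than $\varepsilon$. So the expected number of reads is at most $8d_0/(\varepsilon\alpha_0)\le m/20$.

With probability at least $0.95$, fewer than $m$ points are therefore read in total. Call this event $\mathcal E$. On $\mathcal E$, at every Predict step and for every $i$, the informative pairs have $\mu_i$-mass at most $\varepsilon$.

**Step 2: one round.** Let $W=\mathrm{DIS}(\mathcal H)$ and $\langle\phi\rangle_i=\sum_{x\in W}\mu_i(x)\phi(x)$. Let $r_{i,j,t}$ be the posterior expectation of $L_i(f_{j,t})$ at the Predict step of round $(j,t)$.

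Suppose $x\in W$ and $(x,i)$ is not informative. Then $G(x,i)\le\beta_{j-1}(x)/8\le\gamma^2$. The classifier $f_{j,t}$ predicts $-\mathrm{maj}(x)$ with probability $u(x)-\psi_{j,t}(x)$. Apply Lemma 13 under the posterior, with $a=\mathbf 1[h^*(x)\ne\mathrm{maj}(x)]$ and $b=\mathbf 1[y\ne\mathrm{maj}(x)]$. It gives
$$\mathbb E\,\ell(f_{j,t},(x,y))+\psi_{j,t}(x)\le(1+16\gamma)\,\mathbb E\,\ell(h^*,(x,y))+\tfrac12\beta_{j-1}(x).$$

At informative pairs, the left side is at most $2$. Outside $W$, we have $f_{j,t}=h^*$. Sum against $\mu_i$, using $L_i(h^*)\le\nu$ and $16\gamma\nu\le\varepsilon$. On $\mathcal E$, this yields
$$r_{i,j,t}+\langle\psi_{j,t}\rangle_i\le\nu+3\varepsilon+\tfrac12\langle\beta_{j-1}\rangle_i.$$

**Step 3: telescoping.** We have $\langle\beta_j\rangle_i\le\frac1T\sum_t\langle\psi_{j,t}\rangle_i+\alpha_0p$ and $\alpha_0p\le\varepsilon$. Hence, on $\mathcal E$,
$$\frac1T\sum_tr_{i,j,t}\le\nu+4\varepsilon+\tfrac12\langle\beta_{j-1}\rangle_i-\langle\beta_j\rangle_i.$$
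Multiply by $\pi_j$ and sum over $j$. Since $\pi_{j+1}/2=\pi_j$, the terms with $\beta_1,\dots,\beta_{J-1}$ cancel. The term with $\beta_J$ is nonpositive, and the term with $\beta_0$ is at most $\pi_1/2\le2^{-J}\le\varepsilon$. So, on $\mathcal E$,
$$\bar r_i:=\frac1T\sum_{j,t}\pi_jr_{i,j,t}\le\nu+5\varepsilon\qquad\text{for all }i.\tag{4}$$

**Step 4: from posterior errors to true errors.** Fix $i$. Let $Z_{j,t}\in[0,1]$ be $\pi_j$ times the loss of $f_{j,t}$ on the Monitor example from $D_i$ in round $(j,t)$. Given the view at the Predict step, its mean is $\pi_jr_{i,j,t}$. Given both that view and $\eta$, its mean is $\pi_jL_i(f_{j,t})$.

Apply Lemma 16 once in each of these two filtrations, with failure probability $1/(40k)$. Since the loss is affine in $f$ and $\ln(40k)/(\gamma T)\le\varepsilon$,
$$(1-\gamma)L_i(\hat f)-\varepsilon\le\frac1T\sum_{j,t}Z_{j,t}\le(1+\gamma)\bar r_i+\varepsilon.$$
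With probability at least $0.9$, this holds for all $i$ and $\mathcal E$ occurs. Then (4) gives $(1-\gamma)L_i(\hat f)\le(1+\gamma)(\nu+5\varepsilon)+2\varepsilon$. As $\gamma(2\nu+14\varepsilon)\le2\varepsilon$, it follows that $L_i(\hat f)\le\nu+9\varepsilon$. ∎

### A.4 Proofs of Proposition 5 and Theorem 2

*Proof of Proposition 5.* Let $Q$ be ten times the bound of Lemma 4. It does not depend on the prior. Let $\mathcal T$ be the finite set of deterministic query trees of depth at most $Q$ whose leaves are classifiers with values in a fixed finite $\varepsilon$-net of $[-1,1]$.

Fix a finitely supported prior. Stop Algorithm 1 after $Q$ queries, and round its output to the net. On label sequences that are impossible under the prior, let it stop with any output. By Lemmas 3 and 4 and Markov's inequality, it has error at most $\nu+10\varepsilon$ with probability at least $0.8$. Fixing its internal randomness gives a tree in $\mathcal T$ with the same guarantee under this prior.

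For each $\eta$ with $L(h^*)\le\nu$, consider the distributions on $\mathcal T$ that achieve error $\nu+10\varepsilon$ on $\eta$ with probability at least $0.8$. They form a closed subset of a compact simplex. By von Neumann's minimax theorem, any finitely many of these subsets intersect. So all of them intersect, and one randomized learner works for every $\eta$.

Run this learner $N=\lceil\log(2/\delta)\rceil$ times. With probability at least $1-\delta/2$, some output has error at most $\nu+10\varepsilon$. Draw $\lceil\ln(4kN/\delta)/(\gamma\varepsilon)\rceil$ new labeled examples from each distribution, and select the output $\hat f$ whose largest empirical error is smallest. By Lemma 16, except with further probability $\delta/2$,
$$(1-\gamma)L(\hat f)\le(1+\gamma)(\nu+10\varepsilon)+2\varepsilon.$$
This implies $L(\hat f)\le\nu+14\varepsilon$. Replace $\varepsilon$ by $\varepsilon/14$. ∎

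*Proof of Theorem 2.* Apply Lemma 1 with $\zeta=\varepsilon/6$. Then apply Proposition 5 with noise bound $\min\{1,\nu+2\zeta\}$, accuracy $\varepsilon/2$, and mass bound
$$p'=\max\{\zeta,\ \max_i\mu_i(\mathrm{DIS}(\mathcal H_0))\}\le p+\zeta.$$
Give each step failure probability $\delta/2$. The true error is at most $\nu+3\zeta+\varepsilon/2=\nu+\varepsilon$. The additional cost $d_0\zeta/\varepsilon$ is absorbed by $d_0\bar\nu^2/\varepsilon^2$. ∎

## B Deferred Materials for Section 5

**Lemma 15.** *Algorithm 2 makes at most $8\mathfrak sNR$ queries. With probability at least $1-\delta$, its output $V$ contains $h^*$ and satisfies $\mu_i(\mathrm{DIS}(V))\le p$ for all $i$.*

*Proof.* Consider an iteration that starts with $h^*\in V$. The normalizing constant of $P$ exceeds $|K|p$, so $h^*$ errs on a pair from $P$ with probability at most $\nu'/p$. It therefore errs somewhere in a batch with probability at most $8\mathfrak s\nu'/p=1/8$. By Hoeffding's inequality, $h^*$ is kept except with probability $e^{-N/32}$.

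For a batch $B$, let $V[B]$ be the set of $h\in V$ that agree with $h^*$ on the points of $B$. Among $8\mathfrak s+1$ points, those that lie in $\mathrm{DIS}(V[\text{the other points}])$ form a star centered at $h^*$. There are at most $\mathfrak s$ of them. By exchangeability, $\mathbb E\,P(\mathrm{DIS}(V[B]))\le1/8$. The average of this mass over the $N$ batches is thus at most $1/4$, except with probability $e^{-N/32}$.

Suppose both events hold, and let $V'$ be the updated set. If $x\in\mathrm{DIS}(V')$, some $h\in V'$ has $h(x)\ne h^*(x)$. On at least $N/2$ batches, both $h$ and $h^*$ are mistake-free, and $x\in\mathrm{DIS}(V[B])$ for each of these. Markov's inequality gives $P(\mathrm{DIS}(V'))\le1/2$.

The set $K$ only shrinks, so $\sum_{i\in K}\mu_i(\mathrm{DIS}(V))$ at least halves in each iteration. After $R$ iterations it is less than $p$, which forces $K=\emptyset$. A union bound over the iterations completes the proof. ∎

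*Proof of Theorem 6.* If $\mathfrak s>(d+k)/\varepsilon$ or $\mathfrak s\nu>1$, the claim follows from Theorem 2 and $d\le\mathfrak s$. Otherwise, apply Lemma 1 with $\zeta=c\varepsilon/(1000k\mathfrak s)$, and let $h^*$ now denote the best hypothesis of the finite instance. Run Algorithm 2 with $\nu'=\nu+2\zeta$. Give each stage failure probability $\delta/3$.

With $\widetilde O(\mathfrak s)$ labels, we obtain $V\ni h^*$ such that $W=\mathrm{DIS}(V)$ has mass at most $p=64\mathfrak s\nu'$ under every $\mu_i$.

If $\varepsilon\ge100\mathfrak s\nu$, return any member of $V$. Its true error is at most
$$\nu'+p+\zeta\le\nu+0.64\varepsilon+131\mathfrak s\zeta\le\nu+\varepsilon.$$

Otherwise $p>0.64\varepsilon$. Form a finite instance with class $V$ and marginals $\mu_i/p$ on $W$. Put the remaining mass on a dummy point, where the label and all predictions are $+1$. The star number does not increase, and the optimal error is at most $\nu'/p$. Apply Proposition 5 with accuracy $c\varepsilon/(2p)<1$. Predict with its output on $W$, and with the common prediction of $V$ elsewhere.

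Under each distribution of the finite instance, $W$ contributes at most $\nu'+c\varepsilon/2$ to the error. Outside $W$ we predict as $h^*$ does, which contributes at most $\nu'$. So the true error is at most
$$2\nu+5\zeta+c\varepsilon/2\le\nu+\varepsilon.$$
Since $\nu'+c\varepsilon/2\le\varepsilon$, this stage uses $\widetilde O(\mathfrak s+d/c^2+kp/(c^2\varepsilon))$ labels. Finally, $d\le\mathfrak s$ and $kp/\varepsilon\le64k\mathfrak s\nu/\varepsilon+1$. ∎

## C Deferred Materials for Section 6

Throughout, $Q$ is the learner's budget. A query $(x,i)$ with $x$ outside the support of $D_i$ returns $-1$.

We use the following *search argument* twice. Suppose there are $N\ge2$ instances with the same marginals and $N$ disjoint sets of points. In instance $a$, the $a$-th set is labeled $+1$ and the other sets are labeled $-1$. The instances agree elsewhere. Suppose also that no classifier is a valid output for two instances.

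Fix the learner's randomness and the answers outside these sets. Consider the run in which all the sets answer $-1$. It touches at most $Q$ sets, and it is the actual run on every instance whose set is untouched. So the learner succeeds on at most $Q+1$ instances. Averaging gives $Q\ge0.9N-1\ge0.4N$.

### C.1 Proof of Theorem 7

**The construction.** Put
$$\vartheta=\Big\lfloor\min\Big\{\frac1{5\varepsilon},\frac{\mathfrak s\nu}{100\lambda\varepsilon}\Big\}\Big\rfloor\ge1,\qquad N=k\vartheta,\qquad q=\frac{\nu}{10\varepsilon\vartheta}.$$
Then $N\le k\mathfrak s$ and $10\lambda/\mathfrak s\le q\le1/10$.

Take $N$ disjoint blocks of $\mathfrak s$ points each, and one further point $x_0$. Each marginal has its own $\vartheta$ blocks. It spreads mass $5\varepsilon$ uniformly on each of them and puts the rest on $x_0$. In instance $a\in[N]$, the label is $+1$ on block $a$ and $-1$ elsewhere.

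Let $h_a$ be $+1$ on block $a$ and $-1$ at $x_0$. At every other point, let it be $+1$ with probability $q$, independently over points and over $a$. The class $\{h_a\}$ has VC dimension at most $\log N\le\log(k/\varepsilon)$.

**The noise level.** By a Chernoff bound, $h_a$ is positive on more than a $2q$ fraction of a given other block with probability at most $e^{-q\mathfrak s/3}\le e^{-3\lambda}$. Except with probability $N^2e^{-3\lambda}\le1/8$, this happens for no hypothesis and block. Then $h_a$ has error at most $2q\cdot5\varepsilon\vartheta=\nu$ in instance $a$, for every $a$.

**The star number.** Let $r=\mathfrak s+1$. A star of size $r$ gives $r$ distinct hypotheses and $r$ distinct points other than $x_0$. At the $l$-th point, all these hypotheses except the $l$-th agree. At least $r-2$ of the agreeing values are random, so they coincide with probability at most $2e^{-q(r-2)}$. Different points are independent. A union bound shows that such a star exists with probability at most
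$$\big(2N^2\mathfrak s\,e^{-q(\mathfrak s-1)}\big)^r\le\tfrac12,$$
because $q(\mathfrak s-1)\ge5\lambda$ and $4N^2\mathfrak s\le e^{3\lambda}$. Fix a class for which both the noise bound and the star number bound hold.

**The label cost.** Instances $a\ne a'$ give opposite labels to block $a$. On the distribution that contains this block, the errors of any classifier in the two instances sum to at least $5\varepsilon>2(\nu+\varepsilon)$. So no classifier is valid for both. The search argument gives $Q\ge0.4k\vartheta$. ∎

### C.2 Proof of Theorem 8

**The construction.** Let $n$ be the power of two in $[4/c^2,8/c^2)$, and take shattered points $x_0,x_1,\dots,x_n$. Choose $h_1,\dots,h_n\in\mathcal H$ that are $+1$ at $x_0$ and form the rows of a Hadamard matrix on $x_1,\dots,x_n$.

Let $k'=n\lfloor k/n\rfloor\ge k/2$. Give each distribution $i$ a type $a(i)\in[n]$, using all types equally often among $i\le k'$. Put $g=\varepsilon/(1-c)$, so that $g\le\nu$ and $g\le2\varepsilon$.

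In the reference instance, $D_i$ puts mass $2g/n$ on each $x_l$ with $l\ge1$, and labels it $h_{a(i)}(x_l)$. It puts mass $1-2g$ on $x_0$, where the label is $-1$ with probability $q_0=(\nu-g)/(1-2g)$.

For $i\le k'$, instance $i$ raises this probability to $q_1=\nu/(1-2g)\le1/2$ in $D_i$ only. In instance $i$, the hypothesis $h_{a(i)}$ has error $\nu$ on $D_i$. It has error at most $g+(\nu-g)=\nu$ on every other distribution.

**What success requires.** For a classifier $f$, let $\rho_a=\frac1n\sum_{l\ge1}f(x_l)h_a(x_l)$. In instance $i$,
$$L_i(f)\ge\nu+g(1-\rho_{a(i)}).$$
Success therefore implies the event $E_i=\{\rho_{a(i)}\ge c\}$. Orthogonality gives $\sum_a\rho_a^2\le1$, so at most $1/c^2\le n/4$ types have $\rho_a\ge c$.

Let $P_0$ and $P_i$ be the laws of the run in the reference instance and in instance $i$. The average of $P_0(E_i)$ over $i\le k'$ is at most $1/4$, whereas $P_i(E_i)\ge0.9$.

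**The label cost.** Let $N_i$ count the queries $(x_0,i)$. By (5) in Appendix E,
$$\mathrm{KL}(P_0\|P_i)\le\mathbb E_0N_i\cdot\frac{g^2}{\nu(1-2g-\nu)}\le\frac{7\varepsilon^2}{\nu}\,\mathbb E_0N_i.$$
The average of $\mathbb E_0N_i$ over $i\le k'$ is at most $2Q/k$. The inequalities of Pinsker and Jensen give $0.65\le\sqrt{7\varepsilon^2Q/(k\nu)}$. Hence $Q\ge k\nu/(17\varepsilon^2)$. ∎

### C.3 Proof of Proposition 9

It suffices to prove each of the three terms below for some class. In the first two constructions, every $D_i$ puts mass $1/2$ on a point where all hypotheses predict $-1$ and the label is $+1$ with probability $2\nu$. Any classifier loses at least $\nu$ there, so it may lose at most $\varepsilon$ elsewhere.

In all three constructions, unused mass goes to a point where the label and all predictions are $-1$. We bound the star number by $|\mathrm{DIS}(\mathcal H)|$.

**The term $\min\{\mathfrak s,k/\varepsilon\}$.** Divide $r=\min\{\mathfrak s,k\lfloor1/(10\varepsilon)\rfloor\}$ points as evenly as possible among the distributions, giving each point mass $5\varepsilon$. Use the class of singletons on these points, and let one of them determine their labels. No classifier is valid for two targets, so the search argument gives $Q\ge0.4r$.

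**The term $\min\{\mathfrak s,d/\varepsilon\}$.** Let $d'=\min\{d,\lfloor\mathfrak s/2\rfloor\}\ge d/3$ and $r=\lfloor\min\{\mathfrak s/d',1/(10\varepsilon)\}\rfloor\ge2$. Make all distributions equal, with $d'$ groups of $r$ points, each point of mass $5\varepsilon/d'$. Every hypothesis has exactly one positive point in each group, so the VC dimension is at most $d'$. The labels follow a uniformly random hypothesis.

Call a group *bad* if the output's losses on its points sum to at least one. Fix a group, the learner's randomness, and all answers outside the group. Consider the run in which the group always answers $-1$. Suppose it queries $n$ distinct points of the group, and its output predicts $+1$ at $z$ with probability $\phi_z$.

If the positive point is the $l$-th of the queried points, the actual run makes at least $l$ queries in the group. If it is an unqueried point $z$, the run is unchanged, and the losses sum to $1+\sum_{z'}\phi_{z'}-2\phi_z$. This is less than one for at most one $z$.

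So the expected number of queries in the group is at least $n/2$, and the group is bad with probability at least $1-(n+1)/r\ge1/2-n/r$. Summing over groups, the expected number of bad groups is at least $d'/2-2Q/r$. Success allows at most $d'/5$ bad groups, so this expectation is at most $0.3d'$. Thus $Q\ge d'r/10$.

**The term $d\nu^2/\varepsilon^2$.** If $\nu<10\varepsilon$, this is covered by the previous term. Otherwise, put $M=2\nu+5\varepsilon$ and $\Delta=5\varepsilon/(2M)\le1/10$. Make all distributions equal, with mass $M/d$ on each of $d$ shattered points $x_l$. For a uniformly random $b\in\{-1,+1\}^d$, label $x_l$ by $b_l$ with probability $1/2+\Delta$.

The optimal error is $\nu$. Moreover, $L(f)\ge\nu+5\varepsilon\,e(f)$, where $e(f)=\frac1d\sum_l(1-b_lf(x_l))/2$. Success with probability $0.9$ thus implies $\mathbb Ee(\hat f)\le0.3$.

Pair each $b$ with the vector obtained by flipping $b_l$. By (5), the divergence between the two runs is at most $17\Delta^2$ times the expected number of queries to $x_l$. Averaging Pinsker's inequality over $b$ and $l$ gives
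$$\mathbb Ee(\hat f)\ge\tfrac12\Big(1-\sqrt{17\Delta^2Q/(2d)}\Big).$$
Hence $Q=\Omega(d/\Delta^2)=\Omega(d\nu^2/\varepsilon^2)$. ∎

## D Deferred Materials for Section 7

*Proof of Corollary 11.* The bound with $\mathfrak s$ is Theorem 2. For the other bound, write $\theta=\theta_{\max}(100\nu)$. If $100\nu\ge1$, then $p\le100\nu\theta$, and Theorem 2 applies directly.

Otherwise, we use the theorem of Zhang and Zhou (2025, Section 4). It states that, for $\varepsilon'\ge100\nu$, one can find $h'\in\mathcal H$ with $L(h')\le\nu+\varepsilon'$ using $\widetilde O(\theta_{\max}(\varepsilon')(d+k))$ labels, with probability at least $1-\delta$. Take $\varepsilon'=100\nu$. Then $h'$ and $h^*$ differ on mass at most $102\nu$ under every $D_i$.

By uniform convergence, unlabeled data estimate the disagreement between $h'$ and every $h\in\mathcal H$, under every $D_i$, to within $\nu$. Let $V$ consist of the hypotheses whose estimates are all at most $103\nu$. Then $h^*\in V\subseteq\bigcap_i\mathrm B_i(206\nu)$.

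Apply Theorem 2 to $V$, for which $p\le206\nu\theta$. Give each of the three stages failure probability $\delta/3$. The cost of the first stage is absorbed, because $\theta k\le k/(100\nu)\le k/\varepsilon$. ∎

*Proof of Corollary 12.* We guess and test; Hanashiro et al. (2026) use a related search in the passive setting. To test a guess $v$, run the learner of Theorem 2 with noise bound $v$. Use $p'=1$ in its proof, so that its budget is fixed in advance.

Then draw $\lceil\ln(2k/\delta')/(\gamma\varepsilon)\rceil$ labeled examples from each distribution, where $\gamma=\varepsilon/(16(v+\varepsilon))$. Accept if all empirical errors of the output are at most $v+3\varepsilon$. By Lemma 16, except with probability $O(\delta')$, a guess $v\ge\nu$ is accepted, and an accepted output has error at most $v+5\varepsilon$.

Double $v$, starting from $\varepsilon$ and capping at $1$, until a guess is accepted. Then bisect between zero and that guess. Keep an accepted upper endpoint and a lower endpoint that is zero or rejected, until they are within $\varepsilon$.

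This takes $O(\log(2/\varepsilon))$ tests, all with $v\le2\nu+\varepsilon$. The final upper endpoint is at most $\nu+\varepsilon$, so its output has error at most $\nu+6\varepsilon$. Choose $\delta'$ of order $\delta/\log(2/\varepsilon)$, and replace $\varepsilon$ by $\varepsilon/6$. ∎

## E Additional Theorems and Lemmas

*Proof of Lemma 1.* Draw $n=O((d\ln(2/\zeta)+\ln(2k/\delta))/\zeta)$ points from each marginal. Let $\mathcal H_0$ contain one hypothesis for each labeling of these points by $\mathcal H$. Sauer's lemma gives $|\mathcal H_0|\le(kn+1)^d$. By the $\varepsilon$-net theorem (Blumer et al., 1989), with probability at least $1-\delta/2$, the representative of $h^*$ differs from $h^*$ on mass at most $\zeta$ under every $D_i$.

Put two points in the same cell if no member of $\mathcal H_0$ distinguishes them. There are finitely many cells. Let $\mu_i$ be the empirical cell frequencies of a further unlabeled sample from $D_i$. For large enough samples, all the $\mu_i$ are within total variation $\zeta$ of the true cell probabilities, with probability at least $1-\delta/2$.

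To answer a query $(x,i)$ with $\mu_i(x)>0$, draw from $D_i$ until a point falls in the cell $x$, and query that point. If $\mu_i(x)=0$, answer $+1$. On cells of positive $\mu_i$-mass, the label laws are then the true conditional laws. Both claims follow. ∎

**Lemma 16.** *Let $Z_1,\dots,Z_n\in[0,1]$ be adapted to a filtration, with conditional means $m_1,\dots,m_n$ given the past. Let $\gamma\in(0,1]$. Each of the following holds with probability at least $1-\delta$:*
$$\sum_tZ_t\le(1+\gamma)\sum_tm_t+\frac{\ln(1/\delta)}\gamma,\qquad(1-\gamma)\sum_tm_t\le\sum_tZ_t+\frac{\ln(1/\delta)}\gamma.$$

*Proof.* By convexity, the conditional mean of $e^{\pm\gamma Z_t}$ is at most $\exp((e^{\pm\gamma}-1)m_t)\le\exp((\pm\gamma+\gamma^2)m_t)$. So $\exp\sum_t(\pm\gamma Z_t-(\pm\gamma+\gamma^2)m_t)$ has mean at most one. Apply Markov's inequality. ∎

**Shearer's inequality** (Chung et al., 1986). Let $h$ be a random function on a finite set, with finitely many possible values. If each point of $E$ lies in at least $r$ of the sets $F_1,\dots,F_T$, then $r\,H(h|_E)\le\sum_tH(h|_{F_t})$.

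**Divergence decomposition** (Lattimore and Szepesvári, 2020, Lemma 15.1). Suppose two instances have the same marginals and differ only on a set of queries, whose answers are Bernoulli with parameter $a$ in the first and $b$ in the second. Let $N$ count these queries, and let $P,P'$ be the laws of a run with bounded budget. Then
$$\mathrm{KL}(P\|P')=\mathbb E_PN\cdot\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(b))\le\mathbb E_PN\cdot\frac{(a-b)^2}{b(1-b)}.\tag{5}$$
The last step bounds the KL divergence by the $\chi^2$ divergence.
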